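\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[Perturbation of long products]{Finite rank perturbation of long products of non-Hermitian random matrices: how many factors are allowed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the outlier eigenvalues of $\prod_{s=1}^m(X_s+C_s)$, where the $X_s$ are independent normalized $n\times n$ i.i.d.\ matrices and $m=o(n)$ may grow. The $C_s$ are deterministic, one of them has bounded rank, and $\det(I-zC_1\cdots C_m)$ converges. We give an explicit condition on the partial products of the $C_s$ under which the outliers converge in probability to those of $C_1\cdots C_m$, provided the entries have $p\in[2,3]$ moments and $m=O(n^{p-2})$. For Gaussian entries the condition is also necessary. In particular, if $C_1\cdots C_m$ has a nonzero limiting eigenvalue, the Gaussian outliers can converge as predicted only when $m=o(\sqrt n)$, and this bound is attained. A heavy-tailed example shows that the range $m=O(n^{p-2})$ cannot be enlarged for $p<3$.
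\end{abstract}

\maketitle

\section{Introduction}

Let $A^1,\dots,A^m$ be independent $n\times n$ matrices whose entries are i.i.d.\ copies of a fixed complex random variable $a$ with
\begin{equation}\label{moments}
\E[a]=0,\qquad \E[|a|^2]=1,
\end{equation}
and put $X_s=n^{-1/2}A^s$. Given deterministic matrices $C_1,\dots,C_m$, we are interested in the outliers, that is, the eigenvalues away from the unit disk $\mathbb D$, of
$$P_n=(X_1+C_1)(X_2+C_2)\cdots(X_m+C_m).$$

For $m=1$ and a perturbation of bounded rank and norm, Tao \cite{Tao} proved under a fourth moment assumption that the outliers converge to those of $C_1$. He also showed that a rank one perturbation with norm of order $\sqrt n$ can create random outliers. Perturbations of larger rank were studied by Bordenave and Capitaine \cite{BC}, and products of a fixed number of factors by Coston, O'Rourke and Wood \cite{COW}, again with four moments. Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG} showed that two moments suffice to exclude outliers of $X_1$. Building on their method, Han \cite[Theorems 1.1 and 1.7]{Han} treated products under \eqref{moments} alone, for fixed $m$ and for $C_s$ with boundedly many nonzero entries of bounded size.

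Unperturbed products with a growing number of factors form another line of research. For complex Gaussian entries, Jiang and Qi \cite{JQ} proved that the spectral radius $\rho(X_1\cdots X_m)$ tends to $1$ if $m=o(n)$, and has a limit law with unbounded support if $m/n$ tends to a positive constant. See \cite{LW,MM} for finer results, and \cite{HN,HJ} for norms and singular values of non-Gaussian products. One might therefore expect the perturbation theorem of \cite{Han} to persist for all $m=o(n)$.

Our first aim is to show that it does not, and to find the exact obstruction. Our second aim is to determine how many moments a given number of factors requires.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and $\|\cdot\|_2=n^{-1/2}\|\cdot\|_{\HS}$. The matrix units are denoted by $E_{ij}$. Both $m$ and the $C_s$ depend on $n$. Our standing assumption is that, for a fixed integer $r\ge1$,
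\begin{equation}\label{standing}
m=o(n),\qquad \operatorname{rank}C_1\le r,\qquad c_n(z):=\det(I-zC_1\cdots C_m)\to c(z),
\end{equation}
where these polynomials of degree at most $r$ converge coefficientwise. A cyclic shift preserves the spectrum, so any factor can play the role of $C_1$.

We call the outliers \emph{stable} if the following holds for every $R>1$ such that $c$ has no zero of modulus $1/R$. With probability tending to one, $P_n$ has as many eigenvalues in $\{|\lambda|>R\}$ as $c(1/\lambda)$ has zeros there, counting multiplicity, and after relabeling they converge to these zeros in probability. By the \emph{Gaussian case} we mean that $a$ is a standard complex Gaussian, or that $a$ is a standard real Gaussian and all the $C_s$ are real.

\subsection{A criterion for stability}
Extend the perturbation periodically by $C_{s+m}=C_s$, and define
\begin{equation}\label{theta}
\Theta_n=\frac1n\sum_{s=1}^m\ \sum_{\ell=1}^{(r+1)m}\|C_sC_{s+1}\cdots C_{s+\ell-1}\|_{\HS}^2 .
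\end{equation}

\begin{theorem}\label{main}
Assume \eqref{moments} and \eqref{standing}.
\begin{enumerate}
\item Suppose that $\E|a|^p<\infty$ and $m=O(n^{p-2})$ for some $p\in[2,3]$. If $\Theta_n\to0$, then the outliers are stable.
\item In the Gaussian case, the outliers are stable if and only if $\Theta_n\to0$.
\end{enumerate}
\end{theorem}

There is no separate assumption on the norms or the entries of the $C_s$, nor on the ranks of $C_2,\dots,C_m$. For $m=1$ the condition reads $\|C_1^k\|=o(\sqrt n)$ for $k\le r+1$. This includes a single perturbation of bounded rank and norm, a case anticipated in \cite{Han} for which we claim no novelty (see also \cite{HLN}).

For part (1) we condition on all factors but one and use the strategy of \cite{BCG}, which combines orthogonality of minors with a computation of traces. That strategy alone cannot give the converse. A sequence of polynomials may diverge and still have no zeros in $\mathbb D$, so a large variance of $\det(I-zP_n)$ does not by itself produce an eigenvalue. We use instead that the determinant is affine in each row. If it has no zeros for most values of that row, then a certain meromorphic function omits most real values. Montel's theorem turns this into a resolvent bound, from which we recover $\Theta_n\to0$.

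\subsection{The thresholds $\sqrt n$ and $\log n$}
The sum \eqref{theta} has about $m^2$ terms, and a nonzero eigenvalue of $C_1\cdots C_m$ keeps a positive fraction of them away from zero. This gives a barrier that no choice of perturbation avoids.

\begin{theorem}\label{sqrt}
Assume \eqref{moments} and \eqref{standing}.
\begin{enumerate}
\item In the Gaussian case, if $c\not\equiv1$ and the outliers are stable, then $m=o(\sqrt n)$.
\item Suppose that every $C_s$ has rank at most $r$, and that all products of at most $m$ cyclically consecutive $C_s$ have uniformly bounded operator norm. If $m=o(\sqrt n)$ and $\E|a|^{5/2}<\infty$, then the outliers are stable.
\end{enumerate}
\end{theorem}

For example, spread a spike $\theta>1$ evenly over the factors by taking $C_s=\theta^{1/m}E_{11}$. Within the range $m=o(n)$, the Gaussian product has a single outlier converging to $\theta$ if and only if $m=o(\sqrt n)$. The unperturbed Gaussian product has no outlier anywhere in that range.

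If only the individual matrices $C_s$ are bounded, as in \cite{Han}, the threshold is logarithmic.

\begin{theorem}\label{log}
Fix $r\ge1$ and $M>1$, and put $m_*=\log n/(2r\log M)$.
\begin{enumerate}
\item Assume \eqref{moments}, \eqref{standing}, and $\E|a|^p<\infty$ for some $p>2$. Suppose that every $C_s$ has rank at most $r$ and $\|C_s\|\le M$. If $\limsup m/m_*<1$, then the outliers are stable.
\item If $m_*\le m=o(n)$, there are matrices $C_s$ of norm at most $M$, each with at most $r$ nonzero entries, such that $c_n\equiv1$ and the outliers are not stable in the Gaussian case.
\end{enumerate}
\end{theorem}

\subsection{Heavy tails}
The relation between $m$ and $p$ in Theorem \ref{main} is optimal even when all the $C_s$ vanish.

\begin{theorem}\label{heavy}
Let $2\le p<3$, and let $m=m_n\le n$ be such that $m_n/n^{p-2}$ is unbounded. There is a real symmetric variable $a$ satisfying \eqref{moments} and $\E|a|^p<\infty$ such that
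$$\limsup_{n\to\infty}\Prob\big(\rho(X_1\cdots X_m)>R\big)>0\qquad\text{for every }R>0.$$
\end{theorem}

Thus under two moments alone, \cite[Theorem 1.1]{Han} extends to no unbounded sequence $m_n\le n$. The exponent $5/2$ in Theorem \ref{sqrt}(2) cannot be lowered either.

\begin{remark}
All limits in this paper are in probability or in law. We prove the necessity of $\Theta_n\to0$ only in the Gaussian case. That proof uses only the absence of outliers away from the predicted locations.
\end{remark}

Several lemmas are stated for deterministic sequences of matrices. We apply them to random matrices independent of $X_1$ by conditioning and passing to almost surely convergent subsequences.

\section{Long products without perturbation}

In this section $X$ has the law of $X_1$. We write $\mathsf s_k(\cdot)$ for the sum of the principal $k\times k$ minors, so that $\det(I-XQ)=\sum_k(-1)^k\mathsf s_k(XQ)$.

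\begin{lemma}\label{L2}
If $Q,\tilde Q$ are deterministic and $\|Q\|_2,\|\tilde Q\|_2\le R<1$, then $\E|\det(I-XQ)|^2\le(1-R^2)^{-1}$ and
$$\E|\det(I-XQ)-\det(I-X\tilde Q)|^2\le\sum_{k\ge1}\min\big(4R^{2k},\ k!\,k^2\|Q-\tilde Q\|_2^2\big).$$
\end{lemma}

\begin{proof}
By Cauchy--Binet, $\mathsf s_k(XQ)=\sum_{|I|=|J|=k}\det X_{IJ}\det Q_{JI}$. Distinct minors of $X$ are orthogonal, and those of size $k$ have second moment $k!/n^k$. Hence
$$\E|\mathsf s_k(XQ)|^2=k!\,\mathsf s_k(Q^*Q/n)\le\|Q\|_2^{2k}.$$
The matrix of $k\times k$ minors of $Q$ is the restriction of $Q^{\otimes k}$ to antisymmetric tensors. So
$$\E|\mathsf s_k(XQ)-\mathsf s_k(X\tilde Q)|^2\le k!\,n^{-k}\|Q^{\otimes k}-\tilde Q^{\otimes k}\|_{\HS}^2\le k!\,k^2\|Q-\tilde Q\|_2^2.$$
Summing over $k$ gives both bounds.
\end{proof}

\begin{lemma}\label{zerofree}
Let $Q$ be deterministic with $\|Q\|_2\to1$ and $\|Q\|=o(\sqrt n)$, and let $f_n(z)=\det(I-zXQ)$. For each $R<1$, the maxima of $|f_n|$ and $1/|f_n|$ over $|z|\le R$ are bounded in probability as $n\to\infty$.
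\end{lemma}

\begin{proof}
By Lemma \ref{L2}, $f_n$ is tight in the space of holomorphic functions on $\mathbb D$. It suffices to show that every limit in law $f$ almost surely has no zero. Near the origin $f(z)=\exp(-\sum_k t_kz^k/k)$, where by Newton's identities $t_k$ is a limit in law of $\Tr(XQ)^k$. We show that $\E|t_k|^2\le k+1$. The series then converges almost surely on $\mathbb D$, and the identity extends to $\mathbb D$.

We use the invariance principle \cite{Rotar,MOO} in the following form. Consider vectors of fixed length of multilinear polynomials in i.i.d.\ copies of $a$, with bounded degrees and second moments. The influence of a variable is the sum of the squared moduli of the coefficients of the monomials containing it. If the largest influence tends to zero, then the limits in law are unchanged when $a$ is replaced by the centered Gaussian with the same covariance in $\mathbb R^2$. (For bounded $a$, Lindeberg replacement and hypercontractivity give an error $O(\sum\mathrm{Inf}^{3/2})$ for smooth test functions. The general case follows by approximating $a$ in $L^2$.)

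By Hadamard's inequality, the influence on $\mathsf s_k(XQ)$ of an entry in row $i$ is at most
$$\frac{k!}{n^k}\sum_{|I|=k,\ I\ni i}\det(Q^*Q)_{II}\le k\,\frac{\|Q\|^2}{n}\,\|Q\|_2^{2k-2}\to0 .$$
We may therefore take $a$ Gaussian.

Put $S=n^{-1/2}Q$, and let $\gamma$ be a permutation of $\{1,\dots,2k\}$ with two $k$-cycles. Then $|\Tr(XQ)^k|^2$ is the sum over all indices of $\prod_\nu a_{i_\nu j_\nu}S_{j_\nu i_{\gamma(\nu)}}$, with complex conjugates along the second cycle. Apply Wick's formula. A pairing $\pi$ has weight of modulus at most one. It identifies the row indices of the factors $S$ according to $\pi$, and their column indices according to $\gamma^{-1}\pi\gamma$.

The index sum thus factorizes over the cycles formed by these two pairings. A cycle of length $2l$ gives a trace of modulus at most $\|S\|_{\HS}^2\|S\|^{2l-2}$. Since $\|S\|_{\HS}\to1$ and $\|S\|\to0$, only pairings that commute with $\gamma$ survive. Of these, $k$ exchange the two cycles and at most one, the half-turn, preserves them. Fatou's lemma gives $\E|t_k|^2\le k+1$.
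\end{proof}

From now on, $Z_1=I$, $Z_t=X_2\cdots X_t$ and $Z=Z_m$.

\begin{lemma}\label{long}
Let $p\in[2,3]$, $\E|a|^p<\infty$, $m=O(n^{p-2})$ and $m=o(n)$. Then $\|Z\|_2\to1$ and $\|Z\|/\sqrt n\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\varphi(u)=\min(u^2,u^4)$. For independent centered vectors $\xi_i$ with $\sum\E\|\xi_i\|^2=v^2$ we have the Rosenthal type inequality
\begin{equation}\label{ros}
\E\varphi\Big(\Big\|\sum\xi_i\Big\|\Big)\lesssim\varphi(v)+\sum\E\varphi(\|\xi_i\|),
\end{equation}
with an absolute constant. For $v\ge1$ this follows from $\varphi(u)\le u^2$. For $v<1$, use $\Phi(x)=\|x\|^4/(1+\|x\|^2)$. It lies between $\varphi(\|x\|)/2$ and $\varphi(\|x\|)$, and its fourth derivative is bounded independently of the dimension. For independent centered $\xi,\xi'$, Taylor's formula to second order in each of them gives
$$\E[\Phi(\xi+\xi')-\Phi(\xi)-\Phi(\xi')]\lesssim\E\|\xi\|^2\,\E\|\xi'\|^2,$$
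and \eqref{ros} follows by adding the $\xi_i$ one at a time.

Put $y_{t,j}=\|Z_te_j\|^2/n$ and $H_t=\sum_jy_{t,j}=\|Z_t\|_2^2$. Let $\tau$ be the first time that $H_t>2$, and put $x_t=\|Z_te_1\|1_{\tau\ge t}$. Apply \eqref{ros} conditionally to $Z_te_1=n^{-1/2}\sum_iA^t_{i1}Z_{t-1}e_i$. The column norms are exchangeable, so for $\lambda>0$,
\begin{equation}\label{rec}
\E\varphi(\lambda x_t)\lesssim\varphi(\lambda)+n\,\E\varphi\Big(\frac{\lambda|a|}{\sqrt n}\min(x_{t-1},\sqrt{2n})\Big),
\end{equation}
with $a$ independent of $x_{t-1}$. For $p>2$, integration against $\lambda^{-p-1}d\lambda$ gives $\E x_t^p\lesssim1+n^{1-p/2}\E x_{t-1}^p$, so $\sup_t\E x_t^p=O(1)$. For $p=2$ we have $\E x_t^2\le1$ directly.

Now take $\lambda=n^{-1/2}$ in \eqref{rec} and use $\varphi(u)\le u^p\min(1,u)$. By dominated convergence,
\begin{align*}
\epsilon_n&:=\sum_{t=2}^m\sum_j\E\big[\min(y_{t,j},y_{t,j}^2)1_{\tau\ge t}\big]\\
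&\lesssim\frac mn+mn^{2-p}\,\E\big[|a|^p\min(1,|a|/\sqrt n)\big]\to0 .
\end{align*}

Given the past, the $y_{t,j}$ are independent with mean $H_{t-1}/n$. Split each of them according to whether it exceeds $1$, and center the two parts. This gives $\E|H_{m\wedge\tau}-1|\le\sqrt{\epsilon_n}+2\epsilon_n$. Hence $\Prob(\tau\le m)\to0$ and $H_m\to1$ in probability.

Finally let $J_t=n^{-2}\|Z_t^*Z_t\|_{\HS}^2$. The diagonal entries contribute $\sum_jy_{t,j}^2$, and the off-diagonal contribution has conditional mean $(1-1/n)J_{t-1}$. Let $\mathcal E_t$ be the event that $\tau\ge t$ and $y_{s,j}\le1$ for all $s\le t$ and all $j$. Induction on $t$ gives $\E[J_m1_{\mathcal E_m}]\le1/n+\epsilon_n$, while $\Prob(\mathcal E_m^c)\le\Prob(\tau\le m)+\epsilon_n$. Since $\|Z\|^4\le n^2J_m$, the lemma follows.
\end{proof}

\section{Perturbation of long products: sufficiency}

We first reduce the problem to matrices of bounded size. This reduction serves both directions of Theorem \ref{main}. Put $T_{s,t}=C_s\cdots C_t$, with $T_{s,s-1}=I$, and
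$$Q_1=I,\qquad Q_t=(X_2+C_2)\cdots(X_t+C_t),\qquad Q=Q_m .$$
Let $u_k$ be the sum of $\|T_{s,t}\|_2^2$ over the nonempty integer intervals $[s,t]$, up to translation by $m$, that contain exactly $k$ integers congruent to $1$ modulo $m$. Then
\begin{equation}\label{uk}
u_0=\sum_{2\le s\le t\le m}\|T_{s,t}\|_2^2,\qquad \sum_{k=0}^ru_k\le\Theta_n\le\sum_{k=0}^{r+1}u_k .
\end{equation}

Passing to subsequences, we assume that $d=\operatorname{rank}C_1$ is constant. Write $C_1=UV$, with $U$ of size $n\times d$ and $V$ of size $d\times n$, both real if $C_1$ is. If $d=0$, all terms involving $U$ or $V$ are absent. Define $B=VT_{2,m}U$, and define positive definite $d\times d$ matrices $K,L$ by
$$K^2=\sum_{s=2}^{m+1}U^*T_{s,m}^*T_{s,m}U,\qquad L^2=\sum_{t=1}^mVT_{2,t}T_{2,t}^*V^* .$$
Note that $c_n(z)=\det(I_d-zB)$. Set
$$\Gamma(z)=n^{-1/2}K(I_d-zB)^{-1}L .$$

\begin{lemma}\label{gamma}
If $\Theta_n\to0$, then $u_0\to0$, and $\Gamma\to0$ locally uniformly away from the zeros of $c$. Conversely, if $u_0\to0$ and $\Gamma(z)\to0$ at infinitely many points with $c(z)\ne0$, then $\Theta_n\to0$.
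\end{lemma}

\begin{proof}
The products counted in $u_{k+1}$ are $T_{s,m}UB^kVT_{2,t}$ with $2\le s\le m+1$ and $1\le t\le m$. So $u_{k+1}=n^{-1}\|KB^kL\|_{\HS}^2$, which is the squared norm of the coefficient of $z^k$ in $\Gamma$. Moreover $c_n\Gamma$ is a matrix polynomial of degree less than $r$, and $c_n\to c$ with $c(0)=1$.

If $u_1,\dots,u_r\to0$, then the coefficients of $c_n\Gamma$ tend to zero, which proves the first claim. Under the converse hypothesis they tend to zero by interpolation. Dividing by $c_n$ near the origin gives $u_k\to0$ for each $k\ge1$, and \eqref{uk} applies.
\end{proof}

Define the random matrices
$$\mathcal U=QUK^{-1},\qquad\mathcal V=L^{-1}VQ,\qquad\mathcal G=\sqrt n\,L^{-1}V(Q-T_{2,m})UK^{-1}.$$

\begin{lemma}\label{expansion}
Under \eqref{moments}, we have $\E\|Q_t-Z_t\|_2^2\le e^{u_0}-1$ for $t\le m$, and
$$\E\|\mathcal U\|_{\HS}^2\le de^{u_0},\qquad\E\|\mathcal V\|_{\HS}^2\le de^{u_0},\qquad\E\|\mathcal G\|_{\HS}^2\le d^2e^{u_0}.$$
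\end{lemma}

\begin{proof}
For deterministic $D,D'$ we have $\E\|DX_sD'\|_{\HS}^2=n^{-1}\|D\|_{\HS}^2\|D'\|_{\HS}^2$. Expand $DQD'$ according to the positions $s_1<\dots<s_k$ at which the random summand is chosen. The terms are orthogonal, and for $k\ge1$ a term has second moment
$$\frac1n\|DT_{2,s_1-1}\|_{\HS}^2\Big(\prod_{i<k}\|T_{s_i+1,s_{i+1}-1}\|_2^2\Big)\|T_{s_k+1,m}D'\|_{\HS}^2 .$$
Empty gaps contribute a factor $1$. Given $s_1$ and $s_k$, the positions are determined by the nonempty gaps, so the middle factors sum to at most
$$\prod_{2\le s\le t\le m}(1+\|T_{s,t}\|_2^2)\le e^{u_0}.$$
Taking $D=L^{-1}V$ and $D'=UK^{-1}$ proves the bound on $\mathcal G$.

Take instead $D=D'=I$. The second moment of a term in the norm $\|\cdot\|_2$ is then the product of $\|T_{s,t}\|_2^2$ over all its nonempty gaps, and $Z$ is the term without gaps. This gives $\E\|Q-Z\|_2^2\le e^{u_0}-1$ and $\E\|Q\|_2^2\le e^{u_0}$. The same holds for the product over any subinterval of $[2,m]$.

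Grouping terms by their last random factor gives the orthogonal decomposition
\begin{equation}\label{duhamel}
Q_t=T_{2,t}+\sum_{s=2}^tQ_{s-1}X_sT_{s+1,t}.
\end{equation}
Hence $\E\|\mathcal U\|_{\HS}^2\le e^{u_0}\sum_{s=2}^{m+1}\|T_{s,m}UK^{-1}\|_{\HS}^2=de^{u_0}$. For $\mathcal V$, group by the first random factor.
\end{proof}

Let $q_n(z)=\det(I-zP_n)$ and $W(z)=Q(I-zC_1Q)^{-1}$. By definition,
$$I_d-zVQU=n^{-1/2}L\big(\Gamma(z)^{-1}-z\mathcal G\big)K.$$
Whenever the inverses exist, the identities of Sylvester and Woodbury give
\begin{align}
q_n(z)&=c_n(z)\,\det\big(I_d-z\Gamma(z)\mathcal G\big)\,\det\big(I-zX_1W(z)\big),\label{factor}\\
W(z)&=Q+z\sqrt n\;\mathcal U\Delta(z)\mathcal V,\qquad\Delta(z):=\big(\Gamma(z)^{-1}-z\mathcal G\big)^{-1}.\label{wood}
\end{align}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Fix $R<1$ such that $c$ has no zero on the circle $|z|=R$. By Lemmas \ref{gamma} and \ref{expansion} and by \eqref{wood}, uniformly on this circle and in probability,
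$$\det(I_d-z\Gamma(z)\mathcal G)\to1,\qquad\Delta(z)\to0,\qquad\|W(z)-Z\|_2\to0 .$$
Also $\|Z\|_2\to1$ by Lemma \ref{long}. Put $f_n(z)=\det(I-zX_1Z)$. Apply Lemma \ref{L2} to $zW(z)$ and $zZ$, conditionally on $X_2,\dots,X_m$, and integrate over the circle. With \eqref{factor}, this shows that $q_n-cf_n\to0$ in $L^2$ of the circle, in probability.

This difference is a polynomial and $R$ can be taken close to $1$, so it tends to zero locally uniformly in $\mathbb D$. By Lemmas \ref{zerofree} and \ref{long}, $1/f_n$ is locally bounded in probability. Thus $q_n/f_n\to c$ locally uniformly in probability, and Rouch\'e's theorem gives stability.
\end{proof}

\section{Necessity for Gaussian entries}

Throughout this section we are in the Gaussian case. Matrices and test vectors are real when $a$ is real. We begin with a fact from complex analysis.

\begin{lemma}\label{montel}
Let $\Omega$ be a connected open set containing $0$, and let $\zeta$ be a standard real Gaussian. Let $\alpha_n,\beta_n$ be holomorphic on $\Omega$, with $\alpha_n(0)=1$ and $\beta_n(0)=0$. If
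$$\Prob(\alpha_n+\zeta\beta_n\text{ has a zero in }\Omega)\to0,$$
then $\beta_n/\alpha_n\to0$ locally uniformly in $\Omega$, and in particular $\beta_n'(0)\to0$. For random $(\alpha_n,\beta_n)$ independent of $\zeta$, the same holds in probability.
\end{lemma}

\begin{proof}
Every subsequence has a further subsequence along which the probabilities are summable. Along it, by Borel--Cantelli, for almost every real $x$ the meromorphic functions $\beta_n/\alpha_n$ eventually omit the value $-1/x$. By Montel's theorem on three omitted values, they form a normal family.

Any limit vanishes at $0$. A nonconstant limit would take all values near $0$, including one of the eventually omitted values, contradicting Hurwitz's theorem. So every limit is zero. The random case follows by conditioning.
\end{proof}

The next lemma is the main step. It needs no a priori bound on the matrices involved.

\begin{lemma}\label{onefactor}
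Let $Q,C$ be deterministic, and let $\Omega$ be as above. Suppose that $q(z)=\det(I-z(X_1+C)Q)$ has no zero in $\Omega$ with probability tending to one. Then $\|Q\|=o(\sqrt n)$.

If moreover $z_0\in\Omega\cap(0,\infty)$ is fixed and $W=Q(I-z_0CQ)^{-1}$ exists, then
$$\|W\|=o(\sqrt n),\qquad\limsup_{n\to\infty}z_0\|W\|_2\le1 .$$
\end{lemma}

\begin{proof}
Write $G=A^1$. Let $v=v_n$ be any deterministic unit vector, and put $g=v^*G$ and $G'=G-vg$. The row $g$ is standard Gaussian and independent of $G'$. With $N(z)=I-z(n^{-1/2}G'+C)Q$, the rank one determinant formula gives
$$q(z)=\det N(z)-g\,w(z),\qquad w(z)=zn^{-1/2}Q\operatorname{adj}(N(z))\,v .$$
Let $e$ be a unit vector depending only on $G'$. Write $\operatorname{Re}(ge)=\kappa\zeta$, where $\kappa=1$ in the real case and $\kappa=2^{-1/2}$ in the complex case. Then $q=\alpha+\zeta\beta$ with $\beta=-\kappa e^*w$, and $(\alpha,\beta)$ is independent of $\zeta$. So Lemma \ref{montel} applies.

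Choosing $e$ parallel to $Qv$ gives $\kappa\|Qv\|/\sqrt n=|\beta'(0)|\to0$. As $v$ is arbitrary, $\|Q\|=o(\sqrt n)$.

For the remaining claims put
$$S=z_0n^{-1/2}W,\qquad\mathcal R=S(I-GS)^{-1},\qquad\mathcal R'=S(I-G'S)^{-1}.$$
These inverses exist almost surely. We have $\mathcal R=z_0n^{-1/2}Q(I-z_0(X_1+C)Q)^{-1}$, so $\mathcal Rv=w(z_0)/q(z_0)$ by Cramer's rule. Now choose $e$ parallel to $w(z_0)$. Since $\beta/q=(\beta/\alpha)/(1+\zeta\beta/\alpha)$, we obtain
\begin{equation}\label{column}
\|\mathcal Rv\|\to0\quad\text{in probability}.
\end{equation}

We next show that removing the row $g$ hardly changes the resolvent. With $\xi=g\mathcal R'v$, the resolvent identity gives
\begin{equation}\label{resolvent}
\mathcal R=\mathcal R'+(\mathcal Rv)(g\mathcal R'),\qquad\mathcal R'v=(1-\xi)\mathcal Rv,\qquad g\mathcal R=\frac{g\mathcal R'}{1-\xi}.
\end{equation}
Given $G'$, the variable $\xi$ is $\|\mathcal R'v\|$ times a standard Gaussian. The middle identity and \eqref{column} therefore imply $\|\mathcal R'v\|\to0$ and $\xi\to0$ in probability.

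Put $D=1+\|\mathcal R\|_{\HS}^2$ and $D'=1+\|\mathcal R'\|_{\HS}^2$. The ratio $\|g\mathcal R'\|^2/D'$ has mean at most one. So \eqref{column} and \eqref{resolvent} give $D/D'\to1$ and
$$\frac{\|v^*+g\mathcal R\|^2}{D}-\frac{\|v^*+g\mathcal R'\|^2}{D'}\to0\quad\text{in probability}.$$
The first fraction is nonnegative. The second has mean $1$ and second moment at most $3$, so it is uniformly integrable. Since the sequence $v_n$ was arbitrary,
\begin{equation}\label{row}
\liminf_{n\to\infty}\ \inf_{\|v\|=1}\E\,\frac{\|v^*(I+G\mathcal R)\|^2}{D}\ge1 .
\end{equation}

Diagonalize $S^*S=\sum_j\sigma_j^2v_jv_j^*$, with $\sigma_1=\|S\|$. From $\mathcal R=S(I+G\mathcal R)$ we get
$$\|\mathcal R\|_{\HS}^2=\sum_j\sigma_j^2\,\|v_j^*(I+G\mathcal R)\|^2 .$$
Divide by $D$ and take expectations. By \eqref{row},
$$1\ge(1-o(1))\sum_j\sigma_j^2=(1-o(1))\,z_0^2\|W\|_2^2.$$
Finally take $v=v_1$. We have $\mathcal R'v=S(v+G'\mathcal R'v)$ and $v^*G'=0$. Hence $\sigma_1\le\|\mathcal R'v\|\to0$, which means $\|W\|=o(\sqrt n)$.
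\end{proof}

We return to the random product $Q$ of Section 3. We shall use two elementary Gaussian facts. If $x$ is a centered isotropic Gaussian vector in $\mathbb R^n$ or $\mathbb C^n$ and $b$ is a deterministic vector in the same space, then
\begin{equation}\label{var}
\operatorname{Var}\|b+x\|^2\le\tfrac2n\big(\E\|b+x\|^2\big)^2 .
\end{equation}
If $x$ is any centered Gaussian vector, then
\begin{equation}\label{four}
\E\|b+x\|^4\le\big(\|b\|^2+3\E\|x\|^2\big)^2 .
\end{equation}

\begin{lemma}\label{uzero}
If $m=o(n)$ and $\Prob(\|Q\|_2>1+\epsilon)\to0$ for every $\epsilon>0$, then $u_0\to0$.
\end{lemma}

\begin{proof}
Put $\delta_t=\|Q_{t-1}C_t\|_2^2/\|Q_{t-1}\|_2^2$. Given the past, $\|Q_t\|_2^2$ has mean $(1+\delta_t)\|Q_{t-1}\|_2^2$. By the singular value decomposition of $Q_{t-1}$, it is a nonnegative combination of independent variables of the form in \eqref{var}. So its conditional variance is at most $2/n$ times its squared conditional mean. It follows that
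$$N_t=\|Q_t\|_2^2\prod_{s=2}^t(1+\delta_s)^{-1}$$
is a martingale with $N_1=1$ and $\E N_m^2\le(1+2/n)^m\to1$. By Doob's inequality, $\max_t|N_t-1|\to0$ in probability. The hypothesis now forces $\sum_t\delta_t\to0$. Hence, in probability,
\begin{equation}\label{small}
\max_{t\le m}\big|\|Q_t\|_2-1\big|\to0,\qquad\sum_{t=2}^m\|Q_{t-1}C_t\|_2^2\to0 .
\end{equation}

Let $\tau$ be the first time that $\|Q_t\|_2^2\notin[1/2,2]$, and set
$$F_t=T_{2,t}+\sum_{s=2}^{t-1}1_{\tau\ge s}\,Q_{s-1}X_sT_{s+1,t},\qquad F=\sum_{t=2}^m\|F_t\|_2^2 .$$
By \eqref{duhamel}, $F_t=Q_{t-1}C_t$ on the event $\{\tau>m\}$. So $F\to0$ in probability by \eqref{small}.

On the other hand, let $w_t=\sum_{s=2}^t\|T_{s,t}\|_2^2$, so that $\sum_tw_t=u_0$. Orthogonality gives $\E\|F_t\|_2^2\ge\frac12\Prob(\tau>m)w_t$. Applying \eqref{four} to one increment at a time gives $(\E\|F_t\|_2^4)^{1/2}\le6w_t$. Thus $\E F\ge u_0/4$ and $\E F^2\le36u_0^2$ for large $n$. By the Paley--Zygmund inequality, $\Prob(F\ge u_0/8)$ is bounded away from zero. Hence $u_0\to0$.
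\end{proof}

\begin{lemma}\label{isometry}
If $m=o(n)$ and $u_0\to0$, then $\mathcal U^*\mathcal U\to I_d$ and $\mathcal V\mathcal V^*\to I_d$ in probability.
\end{lemma}

\begin{proof}
Fix a unit vector $x$ of dimension $d$. Put $b_s=T_{s+1,m}UK^{-1}x$, so that $\sum_{s=1}^m\|b_s\|^2=1$. By \eqref{duhamel},
$$\mathcal Ux=b_1+\sum_{s=2}^mQ_{s-1}X_sb_s.$$
By Lemma \ref{expansion} and orthogonality, replacing each $Q_{s-1}$ by $Z_{s-1}$ causes a mean square error of at most $e^{u_0}-1$. The resulting vector is $h_1$, where $h_m=b_m$ and $h_s=b_s+X_{s+1}h_{s+1}$.

As $s$ decreases, $\|h_s\|^2+\sum_{t<s}\|b_t\|^2$ is a martingale started at $1$. By \eqref{var}, its second moment is at most $(1+2/n)^m\to1$. Thus $\|\mathcal Ux\|\to1$ in probability, and polarization gives the first claim. The second follows by taking adjoints and reversing the order of the factors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
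Sufficiency is part (1) with $p=3$. Conversely, assume stability, and fix $z\in(0,1)$ with $c(z)\ne0$. Choose a connected open set $\Omega$ containing $0$ and $z$ whose closure lies in $\mathbb D$ and avoids the zeros of $c$. With probability tending to one, $q_n$ has no zero in $\Omega$.

For large $n$, $W(z)$ exists almost surely. Indeed, $\det(I-zC_1Q)$ is a polynomial in the Gaussian entries whose value at the origin is $c_n(z)\ne0$. Apply Lemma \ref{onefactor} conditionally on $Q$. In probability,
$$n^{-1/2}\big(\|Q\|+\|W(z)\|\big)\to0,\qquad\big(z\|W(z)\|_2-1\big)_+\to0 .$$
Since $W(z)-Q$ has rank at most $r$, we get $\|W(z)-Q\|_2\to0$. Letting $z\uparrow1$ verifies the hypothesis of Lemma \ref{uzero}, so $u_0\to0$.

By \eqref{wood}, $\|\mathcal U\Delta(z)\mathcal V\|_{\HS}\to0$, so $\Delta(z)\to0$ by Lemma \ref{isometry}. Since $\mathcal G$ is bounded in probability by Lemma \ref{expansion},
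$$\Gamma(z)=\big(I_d+z\Delta(z)\mathcal G\big)^{-1}\Delta(z)\to0 .$$
Lemma \ref{gamma} gives $\Theta_n\to0$.
\end{proof}

\section{The thresholds and the heavy-tailed example}

\begin{proof}[Proof of Theorem \ref{sqrt}]
If $c\not\equiv1$, there is $\delta>0$ such that $\rho(C_1\cdots C_m)\ge\delta$ for large $n$. Every cyclic shift has the same spectral radius. Hence for $1\le\ell<m$,
$$2\delta\le2\|T_{s,s+\ell-1}\|\,\|T_{s+\ell,s+m-1}\|\le\|T_{s,s+\ell-1}\|_{\HS}^2+\|T_{s+\ell,s+m-1}\|_{\HS}^2 .$$
Summing over $s$ and $\ell$ gives $\Theta_n\ge\delta m(m-1)/n$, and Theorem \ref{main}(2) proves (1). Under the assumptions of (2) we have $\Theta_n=O(m^2/n)$, and Theorem \ref{main}(1) applies with $p=5/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{log}]
Factor $C_s=U_sV_s$ as in Section 3. Then $T_{s,s+km}=U_sB_s^kV_s$, where $B_s$ has size at most $r$ and $\det(I-zB_s)=c_n(z)$. By Cayley--Hamilton, each product in \eqref{theta} of length greater than $rm$ is a combination, with bounded coefficients, of $r$ nonempty products of length at most $rm$. Thus $\Theta_n=O(m^2M^{2rm}/n)$, and Theorem \ref{main}(1) proves (1).

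For (2), take
$$C_1=M\sum_{i<r}E_{i,i+1},\qquad C_2=\dots=C_m=M\sum_{i\le r}E_{ii}.$$
Then $c_n\equiv1$ and $T_{2,rm}=M^{rm-1}E_{1r}$. So $\Theta_n\ge M^{2rm-2}/n\ge M^{-2}$, and Theorem \ref{main}(2) applies.
\end{proof}

In the last example, a single entry of size about $n$, located in any one of the matrices $A^s$, creates the outlier.

\begin{proof}[Proof of Theorem \ref{heavy}]
Choose integers $n_k$ such that, with $\mu_k=m_{n_k}$,
$$\mu_k\ge4^kn_k^{p-2},\qquad\mu_{k+1}\ge2\mu_k,\qquad n_{k+1}\ge9n_k^4 .$$
Let $\eta$ equal $n_k$ with probability $1/(\mu_kn_k^2)$ for each $k\ge1$. Otherwise let it equal the constant $\eta_0\in(0,1]$ for which $\E\eta^2=1$. Such a constant exists because $\sum_k1/\mu_k\le1/3$. Let $a$ be $\eta$ times an independent standard real Gaussian. Then \eqref{moments} holds, and $\E|a|^p<\infty$ because $\E\eta^p\le1+\sum_k4^{-k}$.

Take $n=n_k$ and $m=\mu_k$, with $k\ge2$. Let $\mathcal A$ be the event that exactly one of the $mn^2$ copies of $\eta$ equals $n$ and all the others are smaller. We have $\Prob(\eta=n)=1/(mn^2)$ and $\Prob(\eta\ge n)\le2/(mn^2)$, so $\Prob(\mathcal A)$ is bounded away from zero.

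Condition on $\mathcal A$. The exceptional entry is $(X_s)_{ij}=\sqrt n\,\zeta$, where $\zeta$ is a standard Gaussian independent of everything else. Given $(s,i,j)$, the other unnormalized entries are i.i.d.\ and symmetric. Their variance $\nu^2$ lies in $[1-2/m,1]$, and their fourth moment is at most $3n_{k-1}^2\le\sqrt n$. Moreover,
$$\det(I-zX_1\cdots X_m)=\alpha(z)+\zeta\beta(z),\qquad\beta'(0)=-\sqrt n\,(X_{s+1}\cdots X_{s+m-1})_{ji},$$
with indices taken modulo $m$. Thus $\E\beta'(0)^2=\nu^{2(m-1)}$ is bounded away from zero.

To bound the fourth moment, put $y^t=e_j^{\mathsf T}X_{s+1}\cdots X_{s+t}$ for $0\le t<m$, and
$$\mathsf a_t=\max_{t'\le t}\E\|y^{t'}\|^4,\qquad\mathsf b_t=\E\sum_l(y^t_l)^4.$$
Then $\mathsf a_0=\mathsf b_0=1$, and expanding the fourth powers gives
$$\mathsf b_{t+1}\le\frac{3\mathsf a_t+\sqrt n\,\mathsf b_t}{n},\qquad\mathsf a_{t+1}\le\mathsf a_t+\mathsf b_{t+1}.$$
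Hence $\mathsf b_1\le2/\sqrt n$, and by induction $\mathsf b_{t+1}\le5\mathsf a_t/n$ for $t\ge1$. Since $4\le m\le n$, we get $\mathsf a_t\le2e^5$ and $\E\beta'(0)^4=n\mathsf b_{m-1}\le10e^5$. By Paley--Zygmund, $\beta'(0)$ does not tend to zero in probability.

If $\Prob(\rho(X_1\cdots X_m)>R)$ tended to zero, the same would hold conditionally on $\mathcal A$ along $n_k$. Lemma \ref{montel} with $\Omega=\{|z|<1/R\}$ would then give $\beta'(0)\to0$ in probability, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} C. Bordenave and M. Capitaine, \emph{Outlier eigenvalues for deformed i.i.d.\ random matrices}, Comm. Pure Appl. Math. 69 (2016).

\bibitem{BCG} C. Bordenave, D. Chafa\"i and D. Garc\'ia-Zelada, \emph{Convergence of the spectral radius of a random matrix through its characteristic polynomial}, Probab. Theory Related Fields 182 (2022).

\bibitem{COW} N. Coston, S. O'Rourke and P. M. Wood, \emph{Outliers in the spectrum for products of independent random matrices}, Ann. Inst. Henri Poincar\'e Probab. Stat. 56 (2020).

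\bibitem{HLN} W. Hachem, M. Louvaris and J. Najim, \emph{Extreme eigenvalues and eigenvectors for finite rank additive deformations of non-Hermitian sparse random matrices}, preprint (2026).

\bibitem{Han} Y. Han, \emph{Finite rank perturbation of non-Hermitian random matrices: heavy tail and sparse regimes}, arXiv:2407.21543.

\bibitem{HJ} B. Hanin and T. Jiang, \emph{Global universality of singular values in products of many large random matrices}, arXiv:2503.07872.

\bibitem{HN} B. Hanin and M. Nica, \emph{Products of many large random matrices and gradients in deep neural networks}, arXiv:1812.05994.

\bibitem{JQ} T. Jiang and Y. Qi, \emph{Spectral radii of large non-Hermitian random matrices}, arXiv:1411.1833.

\bibitem{LW} D.-Z. Liu and Y. Wang, \emph{Phase transitions for infinite products of large non-Hermitian random matrices}, arXiv:1912.11910.

\bibitem{MM} Y. Ma and X. Meng, \emph{From Gaussian to Gumbel: extreme eigenvalues of complex Ginibre products with exact rates}, arXiv:2604.13134.

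\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz, \emph{Noise stability of functions with low influences: invariance and optimality}, Ann. of Math. 171 (2010).

\bibitem{Rotar} V. I. Rotar', \emph{Limit theorems for polylinear forms}, J. Multivariate Anal. 9 (1979).

\bibitem{Tao} T. Tao, \emph{Outliers in the spectrum of iid matrices with bounded rank perturbations}, Probab. Theory Related Fields 155 (2013).

\end{thebibliography}

\end{document}
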